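\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{hyperref}
\renewcommand\thesection{\Roman{section}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\newtheorem{Theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Explicit complex equiangular tight frames\\ with the RIP of order $m^{3/5-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equiangular tight frame (ETF) has the smallest coherence allowed by its dimensions, which makes it a natural measurement matrix for compressed sensing. For an ETF with $m$ rows and $2m$ columns, however, the Gershgorin circle theorem gives the restricted isometry property (RIP) only up to sparsity of order $\sqrt m$. The published arguments that take an ETF past this square-root barrier rest on unproved conjectures about quadratic residues.

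We break the barrier unconditionally. For any fixed $\varepsilon,\delta>0$ and all large $m$ in a geometric progression, we construct, in deterministic polynomial time, a complex $m\times 2m$ ETF whose RIP constants satisfy $\delta_k\le\delta$ for all $k\le m^{3/5-\varepsilon}$. We obtain the same exponent for the union of two real mutually unbiased bases. Our frames are not the Paley frames, for which the question remains open. They are built from a bounded number of bent functions, arranged so that only a few of them can fail at any point of a given support, and combined using anticommuting matrices.

\medskip\noindent
Index Terms--compressed sensing, deterministic matrices, equiangular tight frames, square-root barrier, conference matrices, bent functions.
\end{abstract}

Let $\Phi$ be a matrix with $m$ rows and unit norm columns. Its RIP constant of order $k$ is $\delta_k=\max_{|S|\le k}\|\Phi_S^*\Phi_S-I\|$, where $\Phi_S$ consists of the columns indexed by $S$. If $\mu$ is the largest modulus of an inner product of two distinct columns, the Gershgorin circle theorem gives
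\begin{equation}\label{gersh}
\delta_k\le(k-1)\mu .
\end{equation}
With $2m$ columns, the Welch bound says that $\mu\ge(2m-1)^{-1/2}$, with equality exactly for ETFs. Thus ETFs are the best matrices as far as \eqref{gersh} can tell, and even for them it stops at $k\approx\sqrt m$. Random matrices of the same shape allow $k$ proportional to $m$ \cite{FR}.

For some ETFs this barrier is real, since they contain linearly dependent sets of $O(\sqrt m)$ columns \cite{FMT,FJKM}. Jasper, Mixon and Fickus \cite{JMF} asked whether any ETF has the RIP at a sparsity of larger order. The main candidate has been the Paley frame \cite{BFMW}. It breaks the barrier under conjectural character sum estimates \cite{BMM,Satake}, and the unconditional statement is Conjecture 29 in \cite{R101}. Arian and Y\i lmaz \cite{AY} used the skew-symmetry of the Paley matrix for $p\equiv3\pmod 4$ to improve \eqref{gersh} by the asymptotic factor $2/\pi$, and proposed a conditional route to $k\approx m^{5/7}$. Cochrane \cite{Cochrane} has since bounded the cliques of Paley graphs by $O(p^{2/5})$. This excludes large submatrices of constant sign, but the RIP also requires the exclusion of submatrices with a small bias.

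Outside the class of ETFs, Bourgain et al.\ \cite{BDFKK} broke the barrier with matrices of coherence $O(m^{-1/2})$. Refinements of their method reach the exponent $1/2+8.15\cdot10^{-8}$; see \cite[Table 1]{KM}. K\"ummerle and Mixon \cite{KM} recently reached $2/3-o(1)$ by letting the coherence grow to about $m^{-1/3}$. Their proof uses only the magnitudes of the entries of the Gramian matrix. For an ETF these magnitudes are all equal, so every gain over \eqref{gersh} has to come from cancellation.

In this paper we obtain the exponent $3/5-\varepsilon$ with coherence exactly equal to the Welch bound. Our starting point is the observation of \cite{AY} that skew-symmetry prevents the entries of a Gramian matrix from adding up fully. We use a stronger form of this effect. If $\gamma_1,\dots,\gamma_s$ are anticommuting Hermitian involutions and $U_1,\dots,U_s$ are commuting ones, then
\begin{equation}\label{cliff}
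\frac1{\sqrt s}\sum_{e=1}^s\gamma_e\otimes U_e
\end{equation}
is again a Hermitian involution, in which each $U_e$ has weight only $s^{-1/2}$. So no single $U_e$ has to work for all supports. It suffices that each point of a given support causes trouble for far fewer than $\sqrt s$ of them. Sections \ref{moment}--\ref{skew} construct such a family, and Section \ref{exact} turns \eqref{cliff} into the Gramian matrix of an exact ETF.

\section{Conference matrices for compressed sensing}

\begin{defi}
A \emph{Hermitian conference matrix} of order $N$ is a Hermitian matrix $M$ with zero diagonal and off-diagonal entries of modulus one, such that $M^2=(N-1)I$.
\end{defi}

Such a matrix has trace zero, so $I+M/\sqrt{N-1}$ is twice an orthogonal projection of rank $m=N/2$. It is therefore the Gramian matrix of an $m\times2m$ ETF, whose RIP constants are
\begin{equation}\label{delta}
\delta_k=\max\Big\{\frac{|\langle Mf,f\rangle|}{\sqrt{N-1}}:\ \|f\|_2=1,\ |\operatorname{supp}f|\le k\Big\}.
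\end{equation}
As in \cite{KM}, we call a family of matrices \emph{explicit} if a deterministic algorithm computes them in time polynomial in their dimensions and in the number of digits requested.

\begin{Theor}\label{main}
For every $\varepsilon,\delta>0$ there are positive integers $\ell$ and $n$ and an explicit family of complex $m\times2m$ equiangular tight frames, one for each $m=\ell\,2^{n\lambda}$ with $\lambda$ a sufficiently large integer, such that
$$\delta_k\le\delta\qquad\text{for all }k\le m^{3/5-\varepsilon}.$$
\end{Theor}

\begin{Theor}\label{real}
For every $\varepsilon,\delta>0$ there are positive integers $\ell'$ and $n$ and an explicit family of real Hadamard matrices $H$, one of each order $m=\ell'\,2^{n\lambda}$ with $\lambda$ a sufficiently large integer, such that $\Phi=[\,I\ \ H/\sqrt m\,]$ satisfies $\delta_k\le\delta$ for all $k\le m^{3/5-\varepsilon}$.
\end{Theor}

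With $\delta=1/2$, it follows that $\ell_1$-minimization stably recovers every signal of sparsity at most $\frac12m^{3/5-\varepsilon}$ from either set of measurements \cite[Theorem 6.12]{FR}. The constants $\ell$ and $\ell'$ are very large, and we make no attempt to reduce them.

\begin{rk}
We do not follow the conditional route of \cite{AY}, because it needs more than the conjecture stated there. Its induction starts from the bound $\delta_k\le k^{0.7}/\sqrt p$ for the Paley frame at two large fixed values of $k$. Every tournament on $2^{k-1}$ vertices contains a transitive subtournament on $k$ vertices, whose skew-adjacency matrix has norm $\cot(\pi/2k)$. Hence $\delta_k\ge\cot(\pi/2k)/\sqrt p$ once $p\ge2^{k-1}$, and this exceeds $k^{0.7}/\sqrt p$ for $k\ge6$.
\end{rk}

From now on $\nu$ is a fixed positive multiple of $4$, and
\begin{equation}\label{param}
q=2^\lambda,\qquad n=5\nu+12,\qquad r=n/4,\qquad k=q^{3\nu-1}=(q^n)^{\frac35-\frac{41}{5n}}.
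\end{equation}
Constants implied by $\ll$ depend only on $\nu$. All finite vector spaces have characteristic two, and ``linear'' means $\F_2$-linear. For a finite field $F$ we put $\psi_F(x)=(-1)^{\Tr x}$, where $\Tr$ is the trace from $F$ to $\F_2$. We use the convention $0^{-1}=0$.

\section{Improving the Gershgorin bound using fourth moments}\label{moment}

The \emph{convolution matrix} of a function $b$ on a finite vector space $V$ is $(b(x+y))_{x,y\in V}$. All convolution matrices on $V$ commute, and their adjoints are convolution matrices as well.

\begin{defi}
For $b:V\to\{\pm1\}$, let $U_b$ be $|V|^{-1/2}$ times its convolution matrix. The function $b$ is \emph{bent} if the real symmetric matrix $U_b$ is orthogonal. A bent function $b$ is said to \emph{$\eta$-spread} a set $A\subseteq V$ if
$$\|\one_B\,U_bf\|_2\le\eta\|f\|_2$$
for every $f:V\to\C$ supported on $A$ and every $B\subseteq V$ with $|B|\le k$.
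\end{defi}

If $L$ is a linear isomorphism and $b$ $\eta$-spreads $L(A)$, then $b\circ L$ is bent and $\eta$-spreads $A$.

Let $K=\F_{q^\nu}$ and $V_0=\F_q^{3\nu}\times K\times K$. Fix a nondegenerate quadratic form $Q:\F_q^{3\nu}\to\F_2$, and put
$$b_0(w,u,v)=(-1)^{Q(w)}\,\psi_K(uv^{-1}).$$
This is a product of two classical bent functions in separate variables \cite{Dillon,McF}, so it is bent; the Fourier transform of the second factor appears in \eqref{dual} below. We show that $b_0$ spreads the sets that are well distributed in the coordinates $w$ and $v$.

\begin{prop}\label{base}
Let $A\subseteq V_0$ with $|A|\le k$. Suppose that $w$ is injective on $A$, and that $v$ takes each value at most $2q^{2\nu}$ times on $A$. Then $b_0$ $\eta_0$-spreads $A$, where $\eta_0=2q^{-1/4}$.
\end{prop}

\begin{proof}
Let $f$ be a unit vector supported on $A$, and write $x_j=(w_j,u_j,v_j)$. Expanding the fourth power gives
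$$\|U_{b_0}f\|_4^4\le q^{-10\nu}\sum_{x_1,\dots,x_4\in A}|T|\prod_{j=1}^4|f(x_j)|,\qquad T=\sum_{y\in V_0}\prod_{j=1}^4b_0(y+x_j).$$
Write $y=(w,u,v)$. The sum over $w$ in $T$ has modulus $q^{3\nu}$ if $w_1+w_2+w_3+w_4=0$, and vanishes otherwise. For fixed $v$, the sum over $u$ has modulus $q^\nu$ if
\begin{equation}\label{poles}
\sum_{j=1}^4(v+v_j)^{-1}=0,
\end{equation}
and vanishes otherwise. Suppose that $v_1\notin\{v_2,v_3,v_4\}$. Then the rational function in \eqref{poles} has a pole at $v_1$, so it is nonzero, and its numerator has degree at most $3$. Allowing also for $v\in\{v_1,\dots,v_4\}$, we see that \eqref{poles} has at most $7$ solutions. Therefore, in all cases,
$$|T|\le q^{4\nu}\big(7+q^\nu\,\one[v_1\in\{v_2,v_3,v_4\}]\big)\,\one[w_1+w_2+w_3+w_4=0].$$

Fix any two of the four points. Because $w$ is injective on $A$, the relation among the $w_j$ makes each of the other two points determine the remaining one. By the Cauchy--Schwarz inequality, the sum of $|f(x)f(x')|$ over these other two points is at most $1$. For the two fixed points we use
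$$\sum_{x_1,x_2}|f(x_1)f(x_2)|\le k,\qquad\sum_{x_1,x_j:\ v_1=v_j}|f(x_1)f(x_j)|\le2q^{2\nu}\quad(j=2,3,4).$$
Hence $\|U_{b_0}f\|_4^4\le q^{-6\nu}(7k+6q^{3\nu})\le13q^{-3\nu}$. If $|B|\le k$, then $\|\one_BU_{b_0}f\|_2^4\le k\|U_{b_0}f\|_4^4\le13/q$.
\end{proof}

\section{Spreading more supports using linear hashing}\label{hash}

Next we replace the hypotheses of Proposition \ref{base} by a much weaker one, which concerns only the cosets of one small subspace.

\begin{prop}\label{spread}
There is an explicit bent function $b_2$ on a space $V_2$ of size $q^n$, and a subspace $T_0\subseteq V_2$ of size $q^4$, with the following property. If $A\subseteq V_2$ has at most $k$ points, and at most $q^{12/5-1/n}$ points in each coset of $T_0$, then $b_2$ $\eta$-spreads $A$ with $\eta\ll q^{-1/(2n)}$.
\end{prop}

A suitable random change of coordinates puts most of any set in the position required by Proposition \ref{base}. Hashing has been used in this way to build uncertainty principles by Indyk \cite{Indyk} and by Fawzi, Hayden and Sen \cite{FHS}. We cannot append a random seed, since our matrices must stay square with entries of equal modulus. Instead we read the seed from a partial Fourier transform of the signal. The proof needs four lemmas.

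Let $(\pi_e)$ be a finite family of maps on a finite set $A$, and let $\sigma\ge1$. We call $x\in X\subseteq A$ \emph{crowded in $X$ at $e$} if more than $\sigma$ points of $X$, counting $x$, have the same image as $x$ under $\pi_e$.

\begin{lem}\label{peel}
Suppose that every nonempty $X\subseteq A$ has a point that is crowded in $X$ at no more than $h$ indices. Then there are sets $A_e\subseteq A$ such that $\pi_e$ is at most $\sigma$-to-one on $A_e$, and each point of $A$ is missing from at most $h$ of them.
\end{lem}

\begin{proof}
Remove such points from $A$ one at a time. Put a point in $A_e$ unless it is crowded at $e$ just before its removal. In a given fibre of $\pi_e$, consider the first point of $A_e$ to be removed. At that moment the fibre has at most $\sigma$ points left, and they include all of its points in $A_e$.
\end{proof}

\begin{lem}\label{guv}
For positive integers $d,d',R$ there are explicit linear maps $\Gamma_e:\F_q^d\to\F_q^{d'}$, $e\in\F_q$, with the following property. Every $A\subseteq\F_q^d$ with $|A|\le R$ has subsets $A_e$ such that $\Gamma_e$ is injective on $A_e$, and each point of $A$ is missing from at most $4dd'R^{1/d'}$ of them.
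\end{lem}

\begin{proof}
Let $h$ be the least power of two with $h^{d'}\ge R$, so that $h\le2R^{1/d'}$. Identify $\F_q^d$ with the polynomials $P$ of degree less than $d$, fix an irreducible polynomial $P_0$ of degree $d$, and put
$$\Gamma_e(P)=\big((P^{h^j}\bmod P_0)(e)\big)_{0\le j<d'}.$$
These maps are linear because $h$ is a power of two, as observed in \cite{Cher}. The expansion theorem of Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV} states that
$$\sum_{e\in\F_q}|\Gamma_e(X)|\ge\big(q-(d-1)(h-1)d'\big)|X|\qquad\text{whenever }|X|\le h^{d'}.$$
At most $2(|X|-|\Gamma_e(X)|)$ points of $X$ share their image under $\Gamma_e$ with another point of $X$. Summing over $e$ and averaging over $X$, we find a point that does so for at most $2dd'h$ values of $e$. Now apply Lemma \ref{peel} with $\sigma=1$.
\end{proof}

For a function $\phi$ on a finite field $F$, put $\widehat\phi(\xi)=|F|^{-1/2}\sum_\alpha\phi(\alpha)\psi_F(\alpha\xi)$. The construction in the next lemma is the standard extension of the Maiorana--McFarland construction \cite{McF}.

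\begin{lem}\label{extend}
Let $(c_\xi)_{\xi\in F}$ be bent functions on $V$. Then $b(\alpha,\beta,z)=\psi_F(\alpha\beta)\,c_\beta(z)$ is bent on $F\times F\times V$.

Let $A\subseteq F\times F\times V$ have projection $A'$ on $V$, and suppose that $c_\xi$ $\eta$-spreads a set $A'_\xi\subseteq A'$ for each $\xi$. Suppose also that
\begin{equation}\label{seed}
\sum_{\xi:\ z\notin A'_\xi}|\widehat\phi(\xi)|^2\le\tau^2\|\phi\|_2^2
\end{equation}
for all $\beta\in F$, all $z\in A'$ and all $\phi$ supported on $\{\alpha:(\alpha,\beta,z)\in A\}$. Then $b$ $(\eta+\tau)$-spreads $A$.
\end{lem}

\begin{proof}
Let $\widetilde f$ be the Fourier transform of $f$ in the first variable. Substituting $\xi=\beta+\beta'$ in the definition of $U_b$ gives
$$(U_bf)(\alpha',\beta',\cdot)=|F|^{-1/2}\sum_{\xi\in F}\psi_F(\alpha'\xi)\,U_{c_\xi}\widetilde f(\xi,\beta'+\xi,\cdot).$$
Thus $\widetilde{U_bf}(\xi,\beta+\xi,\cdot)=U_{c_\xi}\widetilde f(\xi,\beta,\cdot)$, which shows that $U_b$ is orthogonal.

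Let $f$ be supported on $A$, let $|B|\le k$, and let $B'$ be the projection of $B$ on $V$. Since $B\subseteq F\times F\times B'$, Parseval's identity gives
$$\|\one_BU_bf\|_2\le\Big(\sum_{\xi,\beta}\|\one_{B'}U_{c_\xi}\widetilde f(\xi,\beta,\cdot)\|_2^2\Big)^{1/2}.$$
Split $\widetilde f(\xi,\beta,z)$ according to whether $z\in A'_\xi$. As $|B'|\le k$, the part with $z\in A'_\xi$ contributes at most $\eta\|f\|_2$ to the right side. The other part has norm at most $\tau\|f\|_2$, by \eqref{seed} applied to each $\phi=f(\cdot,\beta,z)$.
\end{proof}

For Proposition \ref{spread} we need a seed whose distribution stays diffuse even when $\phi$ occupies more than $|F|^{1/2}$ points. Take $F=\F_{q^4}$. Let $\mathrm N(\xi)=\xi^{q^2+1}$ be the norm from $F$ to $\F_{q^2}$, and let $\mathrm{tr}(y)=y+y^q$ be the trace from $\F_{q^2}$ to $\F_q$. Fix a basis $\omega_1,\omega_2$ of $\F_{q^2}$ over $\F_q$, and define
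$$e(\xi)=\mathrm{tr}(\omega_1\mathrm N(\xi))\cdot\mathrm{tr}(\omega_2\mathrm N(\xi))^{-1}\in\F_q .$$
The following lemma is a form of the restriction estimate for the cone in four dimensions. The idea of discarding the negative part of the kernel is that of Koh, Lee and Pham \cite{KLP}. The same cone underlies the frames of \cite{KM}.

\begin{lem}\label{cone}
If $\phi:\F_{q^4}\to\C$ has at most $\sigma$ nonzero values, then for every $e\in\F_q$,
$$\sum_{\xi:\ e(\xi)=e}|\widehat\phi(\xi)|^2\le8\Big(\frac1q+\frac\sigma{q^3}\Big)\|\phi\|_2^2 .$$
\end{lem}

\begin{proof}
For nonzero $c\in\F_{q^2}$, let $Z_c=\{\xi\in F:\mathrm{tr}(c\mathrm N(\xi))=0\}$. The set $\{\xi:e(\xi)=e\}$ lies in $Z_{\omega_2}\cup Z_{\omega_1+e\omega_2}$. So it suffices to prove the estimate for a single $Z_c$, with $4$ in place of $8$.

Write $\psi$ for the character of $\F_{q^2}$, and $\bar x=x^{q^2}$. For nonzero $y\in\F_{q^2}$ we have
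$$y\,\mathrm N(\xi+\bar x/y)=y\,\mathrm N(\xi)+x\xi+\bar x\bar\xi+\mathrm N(x)/y .$$
Also $\psi(x\xi+\bar x\bar\xi)=\psi_F(x\xi)$, and $\mathrm N$ takes each nonzero value $q^2+1$ times. It follows that
$$\sum_{\xi\in F}\psi(y\mathrm N(\xi))\,\psi_F(x\xi)=\psi(\mathrm N(x)/y)\sum_{\xi\in F}\psi(y\mathrm N(\xi))=-q^2\,\psi(\mathrm N(x)/y).$$
Since $\one_{Z_c}(\xi)=q^{-1}\sum_{t\in\F_q}\psi(tc\mathrm N(\xi))$, we obtain
$$\sum_{\xi\in Z_c}\psi_F(x\xi)=q^3\,\one[x=0]-q\sum_{t\in\F_q^*}\psi\big(\mathrm N(x)/(tc)\big)\le q^3\,\one[x=0]+q,$$
because the last sum is either $q-1$ or $-1$. For $\phi\ge0$ this gives
$$\sum_{\xi\in Z_c}|\widehat\phi(\xi)|^2\le\frac{\|\phi\|_2^2}q+\frac{\|\phi\|_1^2}{q^3}\le\Big(\frac1q+\frac\sigma{q^3}\Big)\|\phi\|_2^2 .$$
A general $\phi$ equals $\phi_1-\phi_2+i\phi_3-i\phi_4$, where the $\phi_j$ are nonnegative, vanish wherever $\phi$ does, and satisfy $\sum_j\|\phi_j\|_2^2=\|\phi\|_2^2$. The Cauchy--Schwarz inequality then costs a factor $4$.
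\end{proof}

\begin{proof}[Proof of Proposition \ref{spread}]
We apply Lemma \ref{extend} twice.

\textbf{Step 1: sets with one point in each coset.}
Identify $V_0$ with $\F_q^{5\nu}$ and $K$ with $\F_q^\nu$. Lemma \ref{guv} gives maps $\Gamma_e:V_0\to\F_q^{3\nu}$ for $R=k$, and maps $\Gamma'_{e'}:\F_q^{3\nu}\to K$ for $R=q^{\nu-1}$. The kernel of $\Gamma_e$ has at least $q^{2\nu}$ elements. So we can choose a linear automorphism $z\mapsto(w_e(z),u_e(z),v_e(z))$ of $V_0$ with $\ker w_e\subseteq\ker\Gamma_e$. For $(e,e')\in\F_q^2$, define the automorphism
$$L_{e,e'}(z)=\big(w_e(z),\ u_e(z),\ v_e(z)+\Gamma'_{e'}(w_e(z))\big).$$

Let $A'\subseteq V_0$ with $|A'|\le k$. By Lemma \ref{guv} there are sets $A'_e\subseteq A'$ on which $\Gamma_e$, and hence $w_e$, is injective. Each point is missing from $\ll q^{1-1/(3\nu)}$ of them. Partition $A'_e$ into pieces of size at most $q^{\nu-1}$ on which $v_e$ is constant. This can be done with at most $k/q^{\nu-1}+q^\nu\le2q^{2\nu}$ pieces. Apply Lemma \ref{guv}, with the maps $\Gamma'_{e'}$, to the image of each piece under $w_e$. Let $A'_{e,e'}$ be the union of the resulting subsets of the pieces.

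The last coordinate of $L_{e,e'}$ is injective on each of these subsets. Hence $L_{e,e'}(A'_{e,e'})$ satisfies the hypotheses of Proposition \ref{base}, and $b_0\circ L_{e,e'}$ $\eta_0$-spreads $A'_{e,e'}$. Each point of $A'$ is missing from $\ll q^{2-1/(3\nu)}$ of the sets $A'_{e,e'}$.

Identify $\F_q^2$ with $\F_{q^2}$. Let $b_1$ be the bent function on $V_1=\F_{q^2}\times\F_{q^2}\times V_0$ that Lemma \ref{extend} builds from the functions $b_0\circ L_{e,e'}$, and put $S_0=\F_{q^2}\times\{0\}\times\{0\}$. If $\phi$ is supported at one point, then $|\widehat\phi|^2=q^{-2}\|\phi\|_2^2$ everywhere, so \eqref{seed} holds with $\tau^2\ll q^{-1/(3\nu)}$. We conclude that $b_1$ $\eta_1$-spreads every set of size at most $k$ that meets each coset of $S_0$ at most once, where $\eta_1\ll q^{-1/(6\nu)}$.

\textbf{Step 2: sets with up to $q^{12/5-1/n}$ points in each coset.}
Identify $V_1$ with $\F_q^{5\nu+4}$, and let $\Gamma''_e:V_1\to\F_q^{5\nu+2}$ be the maps of Lemma \ref{guv} for $R=k$. Their kernels have at least $q^2$ elements. Choose linear automorphisms $L_e$ of $V_1$ with $L_e^{-1}(S_0)\subseteq\ker\Gamma''_e$. By Step 1, $b_1\circ L_e$ $\eta_1$-spreads every set of size at most $k$ on which $\Gamma''_e$ is injective.

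Let $b_2$ be the bent function on $V_2=\F_{q^4}\times\F_{q^4}\times V_1$ that Lemma \ref{extend} builds from $c_\xi=b_1\circ L_{e(\xi)}$. Put $T_0=\F_{q^4}\times\{0\}\times\{0\}$. Note that $|V_2|=q^{5\nu+12}=q^n$.

Let $A$ be as in the proposition, and let $A'$ be its projection on $V_1$. Lemma \ref{guv} gives sets $A'_e\subseteq A'$ on which $\Gamma''_e$ is injective, with each point missing from $\ll k^{1/(5\nu+2)}\le q^{3/5}$ of them. Use $A'_{e(\xi)}$ as the set attached to $\xi$. By Lemma \ref{cone}, condition \eqref{seed} holds with
$$\tau^2\ll q^{3/5}\big(q^{-1}+q^{12/5-1/n-3}\big)\ll q^{-1/n}.$$
Since $6\nu\le2n$, we get $\eta=\eta_1+\tau\ll q^{-1/(2n)}$.

None of the linear maps chosen above depends on $A$, and all of them are found by Gaussian elimination. So $b_2$ is explicit.
\end{proof}

\section{A generalized skew-symmetric approach}\label{skew}

A small set cannot be crowded along many independent subspaces at once. This lets us remove the remaining hypothesis on the support.

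Let $G=\F_{q^4}^{\,r}$, so that $|G|=q^n$. Fix a positive integer $s$, independent of $q$, and choose distinct $\zeta_1,\dots,\zeta_s\in\F_{q^4}$. Let $T_e$ be the $\F_{q^4}$-line spanned by $(1,\zeta_e,\dots,\zeta_e^{r-1})$. By the Vandermonde determinant, the sum of any $r$ of these lines is direct. Choose linear isomorphisms $\Lambda_e:G\to V_2$ with $\Lambda_e(T_e)=T_0$. Let $W_e$ be the convolution matrix of $b_2\circ\Lambda_e$, and put
$$t=|G|^{1/2},\qquad U_e=W_e/t\qquad(1\le e\le s).$$
The $W_e$ are commuting symmetric matrices with entries $\pm1$, and $W_e^2=t^2I$.

\begin{prop}\label{family}
Let $q$ be sufficiently large in terms of $\nu$ and $s$. Let $R_1,\dots,R_s$ be matrices of norm at most $1$, with rows and columns indexed by a finite set $\mathcal I$. If $A\subseteq G$ has at most $k$ points and $f,g$ are unit vectors supported on $\mathcal I\times A$, then
$$\sum_{e=1}^s|\langle(R_e\otimes U_e)f,g\rangle|\le r .$$
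\end{prop}

\begin{proof}
Let $\pi_e$ be the quotient map from $G$ to $G/T_e$, and let $\sigma=sk^{1/r}$. We claim that every nonempty $X\subseteq A$ has a point that is crowded at fewer than $r$ indices.

Suppose not, and walk for $r$ steps from a fixed point of $X$. At each step, pick an unused index $e$ at which the current point $x$ is crowded, and move to any point of $X\cap(x+T_e)$. This produces more than $\sigma^r$ walks, which use at most $s^r$ sequences of indices. Distinct walks with the same sequence end at distinct points, because the sum of the corresponding lines is direct. Hence $|X|>(\sigma/s)^r=k$, a contradiction.

Lemma \ref{peel} now gives sets $A_e\subseteq A$ with at most $\sigma$ points in each coset of $T_e$, such that each point of $A$ is missing from at most $r-1$ of them. By \eqref{param},
$$\sigma=s\,q^{12/5-164/(5n)}\le q^{12/5-1/n}$$
for large $q$. So $b_2\circ\Lambda_e$ $\eta$-spreads $A_e$, by Proposition \ref{spread}.

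Write $f=f'_e+f''_e$, where $f'_e$ is the restriction of $f$ to $\mathcal I\times A_e$, and split $g$ in the same way. As $U_e$ is real symmetric,
$$\langle(R_e\otimes U_e)f,g\rangle=\langle(R_e\otimes U_e)f'_e,g\rangle+\langle f''_e,(R_e^*\otimes U_e)g'_e\rangle+\langle(R_e\otimes U_e)f''_e,g''_e\rangle .$$
Apply the spreading property with $B=A$, separately for each index in $\mathcal I$. It bounds each of the first two terms by $\eta$. The third term is at most $\|f''_e\|_2\|g''_e\|_2$ in modulus. Both $\sum_e\|f''_e\|_2^2$ and $\sum_e\|g''_e\|_2^2$ are at most $r-1$. The total is therefore at most $2s\eta+r-1$, and $2s\eta\le1$ for large $q$.
\end{proof}

The bound in Proposition \ref{family} does not depend on $s$, while the normalization in \eqref{cliff} is $\sqrt s$. For the anticommuting matrices we use the usual Jordan--Wigner model. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of the cube $\F_2^d$. Define matrices $E_1,\dots,E_d$ indexed by this cube by
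$$E_e(x+\mathbf e_e,x)=(-1)^{x_1+\dots+x_{e-1}}\quad\text{when }x_e=0,$$
with all other entries zero. They satisfy
\begin{equation}\label{car}
E_eE_{e'}+E_{e'}E_e=0,\qquad E_eE_{e'}^*+E_{e'}^*E_e=\one[e=e']\,I .
\end{equation}
The supports of the $E_e$ and $E_e^*$ partition the ordered pairs of adjacent vertices of the cube.

\begin{proof}[Proof of Theorem \ref{real}]
Choose $\nu$ with $41/(5n)<\varepsilon$, and then $s=2^j$ with $r/\sqrt s\le\delta$. Take $d=s$ and $\gamma_e=E_e+E_e^*$. By \eqref{car}, the real symmetric matrix $O=\sum_e\gamma_e\otimes W_e$ satisfies $O^2=st^2I$.

We remove its zero entries by a device from the theory of orthogonal designs; compare \cite{DR}. Let $\pi:\F_2^s\to\F_2^j$ be a linear map that sends the $s$ basis vectors bijectively onto $\F_2^j$. Let $D$ be block diagonal, with a Sylvester Hadamard matrix on each fibre of $\pi$. Put $H=O(D\otimes I)$.

For any $x,y\in\F_2^s$ there is exactly one $e$ with $\pi(x+\mathbf e_e)=\pi(y)$, so the $(x,y)$ block of $H$ is $\pm W_e$. Also $H$ is a multiple of an orthogonal matrix. It is therefore a Hadamard matrix of order $m=2^sq^n$, and
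$$\frac H{\sqrt m}=\frac1{\sqrt s}\sum_{e=1}^sR_e\otimes U_e,\qquad R_e=\gamma_eD\sqrt{s/2^s}.$$
The $R_e$ are orthogonal. The constant $\delta_k$ of $[\,I\ \ H/\sqrt m\,]$ is the largest norm of a submatrix of $H/\sqrt m$ with at most $k$ rows and columns in total. By Proposition \ref{family} it is at most $r/\sqrt s\le\delta$. Finally, $k\ge m^{3/5-\varepsilon}$ for large $q$ by \eqref{param}, and RIP constants are nondecreasing in the order.
\end{proof}

\section{Breaking the square-root barrier with exact equiangularity}\label{exact}

A conference matrix must also be Hermitian and vanish exactly on its diagonal. We arrange this with a complex orthogonal design of fixed size, whose diagonal blocks come from a Paley matrix. Substituting commuting matrices into such a design is a classical method \cite{GerSeb}, and our use of rank one blocks is similar to that in \cite{FMT}. We need Dirichlet's theorem and two results from design theory.
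\begin{itemize}
\item (Goethals and Seidel \cite{GS}.) If $2a-1$ is a prime congruent to $1$ modulo $4$, there are symmetric circulant matrices $P_1,P_2$ of order $a$ with $P_1^2+P_2^2=(2a-1)I$. The diagonal of $P_1$ is zero, and all other entries of $P_1$ and $P_2$ are $\pm1$. These are the blocks of a Paley conference matrix.
\item (Ray-Chaudhuri and Wilson \cite{RCW}.) For each $c\ge2$ and all sufficiently large $v\equiv c\pmod{c(c-1)}$, a set of $v$ points has $(v-1)/(c-1)$ partitions into blocks of size $c$ such that any two points lie together in exactly one block.
\end{itemize}

\begin{lem}\label{design}
For every even $s\ge2$ there are a positive integer $a$ and matrices $D_*,D_0,\dots,D_s$ of order $4av$, where $v=a(s+1)+1$, with the following properties.
\begin{enumerate}
\item The supports of $D_*$, the $D_e$ and the $D_e^*$ partition the off-diagonal positions, and all nonzero entries have modulus one.
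\item $D_eD_{e'}+D_{e'}D_e=0$ and $D_eD_{e'}^*+D_{e'}^*D_e=4a^2\,\one[e=e']\,I$.
\item $D_*$ is Hermitian, anticommutes with every $D_e$, and satisfies $D_*^2=(4a-1)I$.
\end{enumerate}
\end{lem}

We will use the pairwise anticommuting Hermitian matrices
$$H_+=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H_-=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix},\qquad Y=\begin{bmatrix}0&-i\\i&0\end{bmatrix},$$
which satisfy $H_\pm^2=2I$ and $Y^2=I$.

\begin{proof}[Proof of Lemma \ref{design}]
Since $s+1$ is odd, there is a power of two $c\ge2^{s+1}$ such that $u=(c-1)/(s+1)$ is an integer, necessarily odd. For a positive integer $x$ put $a=u(1+cx)$. Then
$$v=c+c(c-1)x,\qquad2a-1=(2u-1)+2ucx .$$
The integers $2u-1$ and $2uc$ are coprime. So we can fix $x$ such that $2a-1$ is prime and the Ray-Chaudhuri--Wilson theorem applies to $v$. As $a$ is odd, $2a-1\equiv1\pmod4$.

First we divide the edges of the complete graph on $v$ points into $a$ classes, each a union of disjoint $(s+1)$-dimensional cubes covering all the points. Let $\omega$ generate $\F_c^*$, and partition $\F_c^*$ into $u$ sets of $s+1$ consecutive powers of $\omega$. Each set is linearly independent, because $\omega$ has degree at least $s+1$ over $\F_2$. Its Cayley graph on $\F_c$ is therefore a disjoint union of cubes. Doing this in every block turns each of the $1+cx$ partitions into $u$ classes of the required kind.

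For class $j\in\{0,\dots,a-1\}$, place a copy of the matrices in \eqref{car}, with $d=s+1$, on each of its cubes. We obtain $v\times v$ matrices $E_{j,0},\dots,E_{j,s}$ that satisfy \eqref{car} for each fixed $j$. The supports of all the $E_{j,e}$ and $E_{j,e}^*$ partition the off-diagonal positions.

Next let $\Pi_j$ be the circulant matrix of order $a$ with entries $\exp(2\pi ij(y-z)/a)$. These matrices are Hermitian and commute with $P_1$ and $P_2$. They satisfy $\Pi_j\Pi_{j'}=a\,\one[j=j']\,\Pi_j$ and $\sum_j\Pi_j=aI$. Define Hermitian matrices of order $4a$ by
$$P=\begin{bmatrix}P_1&P_2\\P_2&-P_1\end{bmatrix}\otimes H_++I_{2a}\otimes Y,\qquad N_j=Y\otimes\Pi_j\otimes H_++I_2\otimes\Pi_j\otimes H_- .$$
The matrix $P$ has zero diagonal and off-diagonal entries of modulus one, and $P^2=(4a-1)I$. All entries of $N_j$ have modulus one. The two summands of $N_j$ anticommute, which gives
$$N_jN_{j'}=0\quad(j\ne j'),\qquad\sum_jN_j^2=4a^2I .$$
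Moreover, $Y\otimes\Pi_j$ anticommutes with the block matrix in the definition of $P$. So each summand of $N_j$ anticommutes with each summand of $P$. All three properties now follow for
$$D_*=I_v\otimes P,\qquad D_e=\sum_{j=0}^{a-1}E_{j,e}\otimes N_j .\qedhere$$
\end{proof}

The diagonal blocks will be filled using a symmetric Hadamard matrix with its diagonal removed. Removing the diagonal spoils orthogonality slightly, and the next lemma supplies an exact correction.

\begin{lem}\label{correct}
There is an explicit convolution matrix $C$ on $G$ with entries $\pm1$, diagonal entries $1$, and $C^2=t^2I$. For each $0<\theta\le1/2$ there is also a convolution matrix $W_0$ on $G$, given explicitly in terms of $\theta$, with entries of modulus one and
$$W_0W_0^*=(t^2-4\theta^2)I+4\theta^2C .$$
\end{lem}

\begin{proof}
Identify the additive group $G$ with $F\times F$, where $F=\F_t$. For nonzero $\omega\in F$ put $c_\omega(x,y)=\psi_F(\omega xy^{-1})$ and $\check c_\omega(\xi,\zeta)=\psi_F(\omega\zeta\xi^{-1})$. Summing first over $x$, we find that the eigenvalues of the convolution matrix of $c_\omega$ are
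\begin{equation}\label{dual}
\sum_{x,y}c_\omega(x,y)\,\psi_F(\xi x+\zeta y)=t\,\check c_\omega(\xi,\zeta).
\end{equation}
Let $C$ be the convolution matrix of $c_1$. It has the stated properties.

Fix $\omega\notin\{0,1\}$. Define real numbers $\rho_0,\rho_1$ by
$$\rho_0+\rho_1z=\sqrt{1-\theta^2(z-2/t)^2}\qquad(z=\pm1),$$
and let $W_0$ be the convolution matrix of the function
$$\theta(c_1-2/t)+i(\rho_0+\rho_1c_1)c_\omega .$$
This function has modulus one. We have $c_1c_\omega=c_{1+\omega}$ and $\check c_1\check c_\omega=\check c_{1+\omega}$. So, by \eqref{dual}, the eigenvalue of $W_0$ at $(\xi,\zeta)$ is
$$t\theta\big(\check c_1-2\cdot\one[(\xi,\zeta)=0]\big)+it(\rho_0+\rho_1\check c_1)\check c_\omega .$$
Since $\check c_1(0,0)=1$, its real part is $\pm t\theta$ at every frequency. Its squared modulus is therefore
$$t^2\theta^2+t^2\big(1-\theta^2(\check c_1-2/t)^2\big)=t^2-4\theta^2+4\theta^2\,t\check c_1 .$$
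As $t\check c_1$ is the corresponding eigenvalue of $C$, the identity follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\nu$ with $41/(5n)<\varepsilon$, and then an even $s$ with $(r+4)/\sqrt s\le\delta$. Take $W_1,\dots,W_s$ from Section \ref{skew}, the design from Lemma \ref{design}, and $C,W_0$ from Lemma \ref{correct} with $\theta=1/(\sqrt8\,a)$. Put
$$O=D_*\otimes C+\sum_{e=0}^s\big(D_e\otimes W_e+D_e^*\otimes W_e^*\big)$$
and
\begin{equation}\label{M}
M=H_+\otimes O+H_-\otimes I_{4av}\otimes(C-I)+Y\otimes I_{4av}\otimes I .
\end{equation}
This is a Hermitian matrix of order $N=8avt^2$.

\textbf{Step 1: $M$ is a conference matrix.}
View $O$ as an array of blocks of order $t^2$. By Lemma \ref{design}, its diagonal blocks are zero and all its other entries have modulus one. The matrix $C-I$ vanishes exactly on its diagonal, and so does $Y$. Hence the three terms of \eqref{M} have disjoint supports, which together fill the off-diagonal positions with entries of modulus one.

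All the convolution matrices commute, so Lemma \ref{design} gives
$$O^2=I_{4av}\otimes\Big((4a-1)t^2I+4a^2st^2I+4a^2W_0W_0^*\Big).$$
The three terms of \eqref{M} anticommute, and $(C-I)^2=(t^2+1)I-2C$. By Lemma \ref{correct}, $M^2$ is therefore a multiple of the identity plus
$$I_{8av}\otimes(32a^2\theta^2-4)\,C=0 .$$
The diagonal entries of $M^2$ equal $N-1$, so $M^2=(N-1)I$.

\textbf{Step 2: the RIP constant.}
Put $\Delta=\sqrt8\,at$. Since $v=a(s+1)+1$, we have $\sqrt{N-1}\ge\Delta\sqrt s$. Write $M=M_1+M_2+M_3$, where
$$M_1=\sum_{e=1}^sH_+\otimes(D_e+D_e^*)\otimes W_e,\qquad M_2=H_+\otimes(D_0\otimes W_0+D_0^*\otimes W_0^*),$$
and $M_3$ consists of the three remaining terms. Squaring as in Step 1 gives
$$\|M_2\|^2=8a^2\|W_0W_0^*\|\le2\Delta^2,\qquad\|M_3\|^2\le2(4a-1)t^2+2(t+1)^2+1\le2\Delta^2 .$$
Also $(D_e+D_e^*)^2=4a^2I$, so $M_1=\Delta\sum_{e=1}^sR_e\otimes U_e$ with unitary matrices $R_e$.

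Let $f$ be a unit vector with at most $k$ nonzero entries. The projection of its support on $G$ has at most $k$ points. Proposition \ref{family} gives $|\langle M_1f,f\rangle|\le r\Delta$ for large $q$. By \eqref{delta},
$$\delta_k\le\frac{r+4}{\sqrt s}\le\delta .$$
The frame has $m=N/2=\ell\,2^{n\lambda}$ rows, where $\ell=4av$ does not depend on $\lambda$. By \eqref{param}, $k\ge m^{3/5-\varepsilon}$ for large $\lambda$.

\textbf{Step 3: explicitness.}
The design of Lemma \ref{design} is a fixed finite object once $\varepsilon$ and $\delta$ are fixed. The matrices $C,W_0,\dots,W_s$ are computed from the formulas above in time polynomial in $m$. The entries of $I+M/\sqrt{N-1}$ are algebraic numbers in a field of bounded degree. A Cholesky factorization of this matrix, with the zero rows deleted, gives the $m\times2m$ frame in polynomial time.
\end{proof}

\section{Concluding remarks}

We have shown that optimal coherence is compatible with an explicit RIP of order $m^{3/5-\varepsilon}$, and we used no hypothesis on character sums. The exponent is smaller than the $2/3$ of \cite{KM}, whose matrices also have unbounded redundancy. Their coherence, however, is about $m^{1/6}$ times the Welch bound, while ours attains it.

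The value $3/5$ enters the proof twice. The fourth moment estimate needs the range of $w$ to have size about $k$, and is then useful when $k^{5/2}$ is smaller than $|V_0|^{3/2}$. Separately, for $k=|G|^\beta$ with $\beta\ge1/2$, each value of the seed in Lemma \ref{cone} has weight at most about $q^{4\beta-3}$, and up to about $q^\beta$ values are discarded. Both steps would have to be improved to reach the exponent $5/7$ envisaged in \cite{AY}.

Our ETFs are complex, because Lemmas \ref{design} and \ref{correct} both use non-real entries. We do not know whether the construction can be made to produce real symmetric or real skew-symmetric conference matrices. The skew-symmetric case would give frames with purely imaginary inner products, like the Paley frames of \cite{AY}.

\begin{thebibliography}{99}
\bibitem{AY} A. Arian and \"O. Y\i lmaz, RIP constants for deterministic compressed sensing matrices--beyond Gershgorin, arXiv:1911.07428 (2019).
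\bibitem{R101} A. S. Bandeira, D. Dmitriev, K. Lucca, P. Nizi\'c-Nikolac and A. R\"odder, Randomstrasse101: Open problems of 2025, arXiv:2603.29571 (2026).
\bibitem{BFMW} A. S. Bandeira, M. Fickus, D. G. Mixon and P. Wong, The road to deterministic matrices with the restricted isometry property, \emph{J. Fourier Anal. Appl.} 19 (2013).
\bibitem{BMM} A. S. Bandeira, D. G. Mixon and J. Moreira, A conditional construction of restricted isometries, \emph{Int. Math. Res. Not.} (2017).
\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011).
\bibitem{Cher} M. Cheraghchi, \emph{Applications of derandomization theory in coding}, Ph.D. thesis, EPFL, 2010.
\bibitem{Cochrane} A. Cochrane, Breaking the square-root barrier for Paley cliques and bilinear character sums, arXiv:2612.36673 (2026).
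\bibitem{DR} S. Das and B. S. Rajan, Square complex orthogonal designs with low PAPR and signaling complexity, \emph{IEEE Trans. Wireless Commun.} 8 (2009).
\bibitem{Dillon} J. F. Dillon, \emph{Elementary Hadamard difference sets}, Ph.D. thesis, University of Maryland, 1974.
\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, \emph{J. ACM} 60 (2013).
\bibitem{FJKM} M. Fickus, J. Jasper, E. J. King and D. G. Mixon, Equiangular tight frames that contain regular simplices, \emph{Linear Algebra Appl.} 555 (2018).
\bibitem{FMT} M. Fickus, D. G. Mixon and J. C. Tremain, Steiner equiangular tight frames, \emph{Linear Algebra Appl.} 436 (2012).
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{GerSeb} A. V. Geramita and J. Seberry, \emph{Orthogonal Designs: Quadratic Forms and Hadamard Matrices}, Marcel Dekker, 1979.
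\bibitem{GS} J. M. Goethals and J. J. Seidel, Orthogonal matrices with zero diagonal, \emph{Canad. J. Math.} 19 (1967).
\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} 56 (2009).
\bibitem{Indyk} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, \emph{Proc. 39th ACM Symposium on Theory of Computing} (2007).
\bibitem{JMF} J. Jasper, D. G. Mixon and M. Fickus, Kirkman equiangular tight frames and codes, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{KLP} D. Koh, S. Lee and T. Pham, On the finite field cone restriction conjecture in four dimensions and applications in incidence geometry, \emph{Int. Math. Res. Not.} (2022).
\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475 (2026).
\bibitem{McF} R. L. McFarland, A family of difference sets in non-cyclic groups, \emph{J. Combin. Theory Ser. A} 15 (1973).
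\bibitem{RCW} D. K. Ray-Chaudhuri and R. M. Wilson, The existence of resolvable block designs, in \emph{A Survey of Combinatorial Theory}, North-Holland, 1973.
\bibitem{Satake} S. Satake, On the restricted isometry property of the Paley matrix, \emph{Linear Algebra Appl.} 631 (2021).
\end{thebibliography}

\end{document}
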